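# Group bridge regression: the critical sample size for the oracle property

Claude

*Autonomous unpublished manuscript*

## Abstract

Group bridge estimators with penalty order $0<q<1$ are known to have the oracle property when there are enough observations, but it has not been known how many are needed. We determine this number, including its leading constant, for correlated Gaussian designs in which the covariates may far outnumber the observations. With $m$ groups it equals
$$K_q\,s_*\log(m/s_*),\qquad K_q=2\left\{\frac{q(2-2q)^{1-q}}{(2-q)^{2-q}}\right\}^{2/(2-q)},$$
where $s_*$ is an effective number of relevant groups. Above this sample size, under suitable conditions on the tuning parameter and the signal, the global minimizer is consistent, selects the correct groups and is asymptotically normal. Below it, the estimator stays far from the true coefficients for every tuning parameter, however small the noise. The lasso constant $2$ is the limit of $K_q$ as $q\to1$, whereas $K_{1/2}\approx0.353$.

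*Key words:* Bridge regression, Gaussian design, Group selection, Oracle property, Penalized regression, Phase transition.

## 1 Introduction

When covariates are plentiful and observations are expensive, a basic measure of a selection method is the sample size at which it starts to work. This size is known precisely for the lasso. Nonconvex penalties are expected to need less data, and we quantify the saving for the bridge penalty of Frank and Friedman (1993).

Our model is
$$Y=X\beta_0+\xi, \tag{1.1}$$
where the $n$ rows of $X$ are independent $N_p(0,\Sigma)$ vectors and $\xi\sim N_n(0,\sigma^2I)$ is independent of $X$. The covariates form $m$ disjoint groups, and $b_j$ denotes the part of $b\in\mathbb R^p$ in group $j$. For fixed $0<q<1$, a group bridge estimator $\hat\beta$ is a global minimizer of
$$Q(b)=n^{-1}\|Y-Xb\|^2+\lambda P(b),\qquad P(b)=\sum_{j=1}^m\tau_j\|b_j\|^q. \tag{1.2}$$

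Park and Yoon (2011) studied this estimator and gave conditions for its consistency and for the oracle property of Fan and Li (2001). They require $X^TX$ to be nonsingular, so that $n\ge p$. Later theory allows $p>n$. With $s$ nonzero coefficients, it leads to sufficient sample sizes of order $s\log p$, with constants that are not sharp.

We replace these requirements by a condition on $n$ that is necessary and sufficient to first order. To our knowledge, the sharp constant was not known for any $0<q<1$, even for independent ungrouped covariates and noiseless data. The price of sharpness is that the design is Gaussian rather than fixed. The results concern the global minimizer, whose computation is NP-hard in the worst case (Chen et al., 2014), and we make no claim about any algorithm.

Section 2 reviews earlier work and defines the critical sample size. Section 3 contains the theorems, and Section 4 applies them to three examples. All proofs are collected in Section 5.

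## 2 Sample size requirements of bridge estimators

### 2.1 Background

Knight and Fu (2000) derived the limit theory of bridge estimators for fixed $p$. Huang et al. (2008) let $p$ grow with $n$, and for $p>n$ they added a marginal screening step under partial orthogonality. Zhang and Zhang (2012) gave a general theory of global minimizers with concave penalties for $p>n$. Error bounds under restricted eigenvalue conditions adapted to the $L_q$ penalty were obtained by Hu et al. (2017) and Li et al. (2019), and for a square-root variant by Xie and Yang (2026). These papers give sufficient conditions on the design.

The closest results concern the noiseless problem of minimizing $\sum_j|b_j|^q$ subject to $Xb=X\beta_0$, with $\Sigma=I$. For $q=1$ and $s/p\to0$, the transition occurs at $2s\log(p/s)$ observations (Donoho and Tanner, 2009). For support recovery by the lasso from noisy data it occurs at $2s\log(p-s)$ (Wainwright, 2009).

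For $q<1$, Chartrand and Staneva (2008) showed that $C_1(q)s+qC_2(q)s\log(p/s)$ observations suffice. Foucart et al. (2010) showed that order $qs\log(p/s)$ is necessary to recover all $s$-sparse vectors at once. The constants do not match, and this lower bound does not apply to a given $\beta_0$. The regime where $n$ is proportional to $p$ was studied by Wang et al. (2011) and, using the nonrigorous replica method, by Zheng et al. (2017).

### 2.2 The critical sample size

Let $S=\{j:\beta_{0j}\ne0\}$ and $s=|S|$. Define the *effective sparsity*
$$s_*=\sup_{b\ne\beta_0}\left[\frac{\{P(\beta_0)-P(b)\}_+}{\|\Sigma^{1/2}(b-\beta_0)\|^q}\right]^{2/(2-q)}. \tag{2.1}$$
It plays the role that $s$ divided by the squared compatibility constant plays for the lasso (van de Geer and Bühlmann, 2009). Put
$$a_q=\frac q2\max_{x>0}x^{1-q}(2-x)=\frac{q(2-2q)^{1-q}}{(2-q)^{2-q}},\qquad K_q=2a_q^{2/(2-q)}. \tag{2.2}$$
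The *critical sample size* is
$$n_*=K_q\,s_*\,\ell,\qquad \ell=\log(m/s_*).$$

Table 1: The constant $K_q$

| $q$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| $K_q$ | 0.086 | 0.221 | 0.353 | 0.540 | 1.019 | 2 |

**Remarks.**

(i) If all $\tau_j=1$ and the eigenvalues of $\Sigma$ are at least $\rho_1$, Hölder's inequality gives $s_*\le\rho_1^{-q/(2-q)}s$. If moreover $\Sigma=I$ and the nonzero groups have equal norms, the choice $b=0$ shows that $s_*=s$.

(ii) Under condition (A1) below, $s_*$ has the order of the largest number of relevant groups whose norms lie in one interval $[2^i,2^{i+1})$; see Lemma 1. It can be much smaller than $s$.

(iii) The threshold has the following interpretation. Irrelevant covariates can imitate a signal of size $r$ through chance correlations. A greedy construction does so at a penalty of about $a_q^{-1}\{n/(2\ell)\}^{1-q/2}r^q$. Giving up a part of the true signal of size $r$ saves at most $s_*^{1-q/2}r^q$, and the two amounts agree at $n=n_*$. The main work is to prove that no imitation is cheaper than the greedy one, even with correlated covariates.

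## 3 Asymptotic properties

All quantities except $q$ and those called constants may vary with $n$, including $\sigma>0$. Let $k$ be the number of covariates in the relevant groups, $d$ the largest group size, and $\beta_{\min}=\min_{j\in S}\|\beta_{0j}\|$. Let $\beta^o$ be the least squares estimator supported on $S$, and let $\Sigma_{1n}=n^{-1}X_S^TX_S$. Define
$$\nu=\sigma\Big(\frac{\log m}{n}\Big)^{1/2},\quad \mu=\lambda^{1/(2-q)},\quad \Lambda_j=\lambda\tau_j\|\beta_{0j}\|^{q-1},\quad \Lambda=\Big(\sum_{j\in S}\Lambda_j^2\Big)^{1/2}.$$
Thus $\nu$ is the noise level, $\mu$ is the order of the threshold created by the penalty, and $\Lambda$ measures its bias. The bias passed on to an irrelevant group is measured by
$$\kappa=\max_{j\notin S}\ \sup\big\{\|\Sigma_{jS}\Sigma_{SS}^{-1}v\|:\ \|v_i\|\le\Lambda_i\text{ for all }i\in S\big\}.$$

We use the following conditions.

(A1) The eigenvalues of $\Sigma$ lie between positive constants $\rho_1$ and $\rho_2$, and each diagonal block $\Sigma_{jj}$ has largest eigenvalue $1$. The weights are nonrandom, with $1\le\tau_j\le\bar\tau$ for a constant $\bar\tau$.

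(A2) $s_*\to\infty$, $\ell\to\infty$, $d=o(\ell)$ and $k=o(s_*\ell)$.

(A3) $\mu\ge C_0\nu$ and $\mu=o(\beta_{\min})$.

(A4) (a) $\Lambda=o(\beta_{\min})$ and $\kappa+\Lambda(n^{-1}\log m)^{1/2}=o(\mu)$; (b) $\Lambda=o(\sigma n^{-1/2})$.

Condition (A3) can be met whenever $\beta_{\min}/\nu\to\infty$. Condition (A4)(b) is the bias condition (A2)(a) of Park and Yoon (2011), written for coefficients of arbitrary size. In the setting of Theorem 1 it implies (A4)(a), since $\kappa=O(\Lambda)$ and $\log m=o(n)$.

**Theorem 1.** (Consistency). *Fix $\varepsilon_0>0$. There is a constant $C_0$, depending only on $q,\rho_1,\rho_2,\bar\tau$ and $\varepsilon_0$, such that if (A1)–(A3) hold and*
$$n\ge(1+\varepsilon_0)\,n_*,$$
*then*
$$\|\hat\beta-\beta_0\|=O_p\big(\sigma(k/n)^{1/2}+\Lambda\big)=o_p\big(s_*^{1/2}\beta_{\min}\big).$$

The same sample size suffices for selection and inference.

**Theorem 2.** (Oracle Property). *Assume the conditions of Theorem 1.*

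*(i) (Sparsity) Under (A4)(a), with probability tending to one, the minimizer of (1.2) is unique and its nonzero groups are exactly those in $S$.*

*(ii) (Asymptotic normality) Under (A4)(b), $\|\hat\beta-\beta^o\|=o_p(\sigma n^{-1/2})$. For any nonrandom nonzero $\alpha_n\in\mathbb R^k$,*
$$\frac{n^{1/2}\alpha_n^T(\hat\beta_S-\beta_{0S})}{\sigma(\alpha_n^T\Sigma_{1n}^{-1}\alpha_n)^{1/2}}\to_D N(0,1).$$

No smaller multiple of $n_*$ will do.

**Theorem 3.** (Necessity). *Assume (A1) and (A2), and suppose that at least a fixed positive fraction of the groups have $\tau_j=1$. Fix $0<\varepsilon_0<1$ and let*
$$n\le(1-\varepsilon_0)\,n_*.$$
*There is a constant $c>0$ such that, with probability tending to one, $X$ has the following property. For every $Y\in\mathbb R^n$ and every $\lambda>0$, each minimizer of (1.2) satisfies*
$$\|\hat\beta-\beta_0\|\ge c\,s_*^{1/2}\beta_{\min}.$$

Theorem 3 covers every data-driven choice of $\lambda$. If $n\ge2k$ and $\nu=O(\beta_{\min})$, the oracle estimator has error $o_p(s_*^{1/2}\beta_{\min})$, so below $n_*$ the group bridge cannot be equivalent to it. The theorem is specific to the criterion (1.2) and is not a lower bound for all estimators.

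The proofs also settle the noiseless problem.

**Corollary 1.** *Assume (A1), (A2) and the condition on the weights in Theorem 3. The probability that $\beta_0$ is the unique minimizer of $P(b)$ subject to $Xb=X\beta_0$ tends to one if $n\ge(1+\varepsilon_0)n_*$, and to zero if $n\le(1-\varepsilon_0)n_*$.*

## 4 Examples

In these examples each group has one covariate and $\tau_j=1$.

### 4.1 Independent covariates

Let $\Sigma=I$, let $\sigma$ be fixed, and let $s=\lfloor p^\theta\rfloor$ coefficients equal $\pm1$, where $0<\theta<1$. Then $n_*=K_qs\log(p/s)$. Take $n$ of this order and $\mu=C_0\nu$. We have $\mu\asymp s^{-1/2}$, $\Lambda\asymp s^{-(1-q)/2}$ and $\kappa=0$, so (A1)–(A3) and (A4)(a) hold.

Above $n_*$ the bridge selects the true model and its error tends to zero. Below $n_*$ its error is at least of order $s^{1/2}$. For $q=1/2$ the transition is at about $0.353(1-\theta)s\log p$, while selection by the lasso needs about $2s\log p$ observations.

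Asymptotic normality needs a larger signal-to-noise ratio, because of the bias. In general, Lemma 1 shows that (A4)(b) holds with $\mu=C_0\nu$ whenever
$$\beta_{\min}\big/\big\{\nu\,(s_*\log m)^{1/(2-2q)}\big\}\to\infty. \tag{4.1}$$

### 4.2 Correlated covariates

Keep the same coefficients and let $\Sigma_{ij}=0.5^{|i-j|}$, a structure used in the simulations of Park and Yoon (2011). The eigenvalues lie in $[1/3,3]$. By the Markov property, $\Sigma_{jS}\Sigma_{SS}^{-1}$ has at most two nonzero entries, so $\kappa=O(\lambda)=o(\mu)$. The same transition therefore occurs at $n_*$. For $q=1/2$, Remark (i) gives $n_*\le0.51\,s\log(p/s)$ for large $p$.

### 4.3 Coefficients of different sizes

Let each of the values $1,2,\dots,2^{J-1}$ be taken by $s/J$ coefficients, where $s/J\to\infty$, $J\to\infty$ and $J=o(\ell)$. Then $s_*\asymp s/J$. Under (A1) and (4.1), the full oracle property holds with $n\asymp s\ell/J=o\{s\log(p/s)\}$. By the bound of Foucart et al. (2010), no design of this size permits $L_q$ recovery of all $s$-sparse vectors.

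## 5 Appendix

Write
$$N=\frac n{2\ell},\qquad Z=n^{-1/2}X=G\Sigma^{1/2},\qquad W(e)=\sum_{j\notin S}\|e_j\|^q,$$
where $G$ has independent $N(0,1/n)$ entries. For a set $A$ of groups, $e_A$ is $e$ with all other groups set to zero. By (2.2),
$$a_q(s_*/N)^{1-q/2}=(n_*/n)^{1-q/2}. \tag{5.1}$$

The positive constants $c,C$ may change from line to line and never depend on $C_0\ge1$. We abbreviate "with probability tending to one" to w.h.p., and take $n$ large where needed. All lemmas assume (A1), (A2) and $N\ge cs_*$.

We use three standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2L^2)\}$.
- For $r\le n$, the singular values of a standard Gaussian $n\times r$ matrix lie within $\sqrt r+t$ of $\sqrt n$, except with probability $2\exp(-t^2/2)$ (Davidson and Szarek, 2001).
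- $\Pr(\chi_r^2>2r+3x)\le\exp(-x)$ (Laurent and Massart, 2000).

The usual binomial bound and $N\ge cs_*$ give, for each fixed $x>0$,
$$\#\{\text{sets of at most }xN\text{ groups}\}\le\exp\{xn/2+o(n)\}. \tag{5.2}$$

### 5.1 Preliminary lemmas

**Lemma 1.** *Let $s_0=\max_{i\in\mathbb Z}\#\{j:2^i\le\|\beta_{0j}\|<2^{i+1}\}$. Then $s_*\asymp s_0$ and $\sum_{j\in S}\|\beta_{0j}\|^{2q-2}\le Cs_*\beta_{\min}^{2q-2}$.*

**Proof.** In (2.1), let $b$ be $\beta_0$ with the groups of a most populous interval set to zero. This gives $s_*\ge cs_0$. Summing over the intervals then gives the last assertion.

For the upper bound we use
$$\|x\|^q-\|x+h\|^q\le\min\{\|x\|^q,\ \|x\|^{q-1}\|h\|\},\qquad x\ne0. \tag{5.3}$$
Apply the first bound to groups of norm below $t$ and the second to the others. This yields
$$P(\beta_0)-P(\beta_0+h)\le C\big(s_0t^q+s_0^{1/2}t^{q-1}\|h\|\big).$$
Take $t=s_0^{-1/2}\|h\|$. ∎

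**Lemma 2.** *W.h.p., the singular values of $Z_{S\cup B}$ lie in $[\sqrt{\rho_1}/2,\,2\sqrt{\rho_2}]$ for all $B$ with $|B|\le N/32$, and for all $e\in\mathbb R^p$,*
$$\|Ze\|\le C\Big(\|e\|+N^{-1/2}\sum_{j\notin S}\|e_j\|\Big), \tag{5.4}$$
$$\|e\|\le C\big(\|Ze\|+N^{1/2-1/q}W(e)^{1/q}\big). \tag{5.5}$$

**Proof.** Each such submatrix has at most $k+dN=o(n)$ columns. After whitening its columns, apply the singular value bound with $t=\sqrt n/4$. By (5.2) there are at most $\exp\{n/64+o(n)\}$ sets $B$, so a union bound proves the first assertion.

Next use the block argument of Candès et al. (2006). Sort the groups outside $S$ by decreasing $\|e_j\|$ and cut them into blocks $B_1,B_2,\dots$ of size $M_1=\lfloor N/32\rfloor$. Comparing each block with its predecessor gives, for $r=1$ and $r=q$,
$$\sum_{i\ge2}\|e_{B_i}\|\le M_1^{1/2-1/r}\Big(\sum_{j\notin S}\|e_j\|^r\Big)^{1/r}.$$
Applying the first assertion to $S\cup B_1$ and to each later block gives (5.4) and (5.5). ∎

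The constant $a_q$ enters through the next inequality.

**Lemma 3.** *For each $\varepsilon>0$ there is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$, and $r,r',t,\eta\ge0$ satisfy $r'\ge(r^2+t^2)^{1/2}-t\eta$, then*
$$r^q-r'^q\le(1+\varepsilon)\,a_q\,t^q\delta^{-q/2}\Big\{\frac q2\delta+\Big(1-\frac q2\Big)\eta^2\Big\}.$$

**Proof.** We may assume $r'<r$, so that $r,t,\eta>0$. Choose $\eta_0\in(0,1/2)$ with $(1-\eta_0^2)(1-2\eta_0)\ge(1+\varepsilon)^{-1}$.

If $\eta>\eta_0$, then $r^q-r'^q\le(t\eta)^q\le t^q\eta_0^{q-2}\eta^2$. This suffices when $\delta_0$ is small.

Let $\eta\le\eta_0$. The Cauchy–Schwarz inequality gives $r'\ge r(1-\eta^2)^{1/2}$. Since $(r^2+t^2)^{1/2}\le r+t$, we also have
$$r^2-r'^2\le2t\eta r-(1-2\eta)t^2=t\eta r(2-x),\qquad x=\frac{(1-2\eta)t}{\eta r}.$$
By concavity of $z\mapsto z^{q/2}$ and (2.2),
$$r^q-r'^q\le\frac q2\,r'^{\,q-2}(r^2-r'^2)\le\frac{(q/2)\,x^{1-q}(2-x)}{(1-\eta^2)(1-2\eta)}\,t^q\eta^{2-q}\le(1+\varepsilon)a_qt^q\eta^{2-q}.$$
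Finally, $\delta^{q/2}\eta^{2-q}\le(q/2)\delta+(1-q/2)\eta^2$. ∎

### 5.2 The cost of imitating a signal

The following lemma is the main step.

**Lemma 4.** *Fix $\varepsilon'>0$. W.h.p., for every $e$ with $W(e)\le N$ and $\|Ze\|\le N^{1/2}$, there is a set of groups $E\supset S$ such that*
$$\|\Sigma^{1/2}e_E\|^q\le\|Ze\|^q+a_qN^{q/2-1}\sum_{j\notin E}\|e_j\|^q+\varepsilon'N^{q/2}. \tag{5.6}$$

The proof splits $e$ into a part with few possible values and a bounded number of nearly orthogonal blocks. This is in the spirit of the weak regularity lemma of Frieze and Kannan (1999) and the counting method of Kleitman and Winston (1982). A union bound is then taken over every initial segment of blocks, as in the generalized random energy model of Derrida (1985).

**Proof.** Fix a small $\varepsilon>0$. We prove (5.6) with $C\varepsilon^{1/2}$ in place of $\varepsilon'$, where $C$ does not depend on $\varepsilon$. Define $a$, $\bar R$ and $\delta$ by
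$$a^{1-q}=\varepsilon^{1/q},\qquad \bar R=2^{\lceil1/\varepsilon\rceil},\qquad\delta=\min(\delta_0,\varepsilon/\bar R).$$
A further constant $\gamma\in(0,1)$ is chosen in Step 4. Constants $C'$ may depend on $\varepsilon$ but not on $\gamma$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on both, and are uniform in $e$. We work on the event of Lemma 2, so that $\|e\|\le CN^{1/2}$.

*Step 1: rounding.* Let $T=\{j\notin S:\|e_j\|>a\}$, so that $|T|\le a^{-q}N$. Set $e$ to zero outside $S\cup T$. By (5.4) this changes $Ze$ by at most
$$C(a^{1-q/2}+a^{1-q})N^{1/2}\le C\varepsilon^{1/q}N^{1/2}.$$
Round each of the remaining $o(n)$ coordinates toward zero, to a multiple of $\ell^{-1/2}$. This changes $e$ and $Ze$ by $o(N^{1/2})$ and increases no $\|e_j\|$. It therefore suffices to treat the rounded vector, still called $e$, and to find $E\subset S\cup T$.

On a given set of $o(n)$ coordinates, $e$ has $\exp\{o(n)\}$ possible values. Indeed, for every $u>0$, the number of points of $\mathbb Z^D$ with squared norm at most $Cn$ is at most $\exp(uCn)\{\sum_{z\in\mathbb Z}\exp(-uz^2)\}^D$.

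The constructions in Steps 2–4 depend only on $e$ and $T$, and not on $G$. Thus the families counted below are nonrandom.

*Step 2: strong correlations.* Join distinct groups $i,j$ by an edge if $\|\Sigma_{ij}\|>\ell^{-2}$. Since $\sum_j\|\Sigma_{ij}\|^2\le d\rho_2^2$, all degrees are at most $\ell^5$. Call the connected components of the graph induced on $T$ *clusters*. For a cluster $A$ put
$$w(A)=\sum_{j\in A}\|e_j\|^q,\qquad\psi_A=\Sigma^{1/2}e_A.$$
Because $\|\Sigma_{jj}\|=1$,
$$\|\psi_A\|\le\sum_{j\in A}\|e_j\|\le w(A)^{1/q}. \tag{5.7}$$

Suppose that one group, a *root*, is given from each cluster in some collection. A breadth-first search from the roots inspects $O(N\ell^5)$ edges. The clusters are determined by the $O(N)$ inspections that discover a new member of $T$, which leaves $\exp\{O(N\log\ell)\}$ possibilities. Hence, *given the roots, the clusters and the values of $e$ on them have $\exp\{o(n)\}$ possibilities.*

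We have $\sum_{i\ge1}2^i\,\#\{A:w(A)>2^i\}\le2N$. So for some $R\in\{2,4,\dots,\bar R\}$, at most $2\varepsilon N/R$ clusters have $w(A)>R$. Initially, let $E$ be the union of $S$ and these clusters. By (5.2), the pair $(E,e_E)$ has at most $\exp\{\varepsilon n/R+o(n)\}$ possibilities for each $R$.

Call the clusters outside $E$ *free*. Distinct free clusters satisfy
$$|\langle\psi_A,\psi_{A'}\rangle|\le\ell^{-2}\bar R^{2/q}. \tag{5.8}$$

*Step 3: weak correlations.* A *test* consists of a vector $f$ and a number $g_A$ for each free cluster $A$. It is of one of two types:

- $f=\Sigma^{1/2}e_E$, with $g_A=\langle\psi_A,f\rangle$;
- $f=\sum_{A'\in\mathcal U}\psi_{A'}$ for a collection $\mathcal U$ of free clusters, with $g_A=\sum_{A'\in\mathcal U\setminus\{A\}}\langle\psi_A,\psi_{A'}\rangle$.

A test *fails* if more than $\gamma N$ free clusters have $|g_A|>\gamma$. We claim that a failed test yields a vector $\hat f$ with $\|\hat f\|\le C\ell N^{1/2}$ such that
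$$|\langle\psi_A,\hat f\rangle|\ge\gamma/2 \tag{5.9}$$
for at least $\gamma N/100$ free clusters, and that $\hat f$ has $\exp\{o(n)\}$ possibilities given $(E,e_E)$.

For the first type, take $\hat f=f$. For the second, keep each member of $\mathcal U$ independently with probability $1/\ell$, and let $\hat f$ be $\ell$ times the sum of the kept $\psi_{A'}$.

Fix $A$ with $|g_A|>\gamma$ and condition on $A$ not being kept. Then $H=\langle\psi_A,\hat f\rangle$ has mean $g_A$. By (5.8) it is a sum of independent terms, each within $\gamma$ of its mean. If $V$ is its variance,
$$\mathbb EH^4\le8(g_A^4+3V^2+\gamma^2V)\le24(\mathbb EH^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(|H|\ge\gamma/2)\ge3/128$. Without the conditioning, (5.9) thus has probability at least $1/50$.

It follows that, with probability at least $1/100$, at least a hundredth of the clusters with $|g_A|>\gamma$ satisfy (5.9). By Markov's inequality, more than $200a^{-q}N/\ell$ clusters are kept with probability at most $1/200$. Some outcome therefore satisfies (5.9) often enough and keeps only $o(N)$ clusters. By (5.2) and Step 2, such an $\hat f$ has $\exp\{o(n)\}$ possibilities. This proves the claim.

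By (5.7), every free cluster satisfying (5.9) contains a group $j$ with
$$\|(\Sigma^{1/2}\hat f)_j\|\ge\gamma/(2\bar R^{1/q}).$$
There are $O(\ell^2N)$ such groups, and $\hat f$ determines them. Roots for these clusters can thus be chosen in $\exp\{O(N\log\ell)\}=\exp\{o(n)\}$ ways.

Move the clusters satisfying (5.9) into $E$, and repeat as long as some test fails. There are at most $100a^{-q}/\gamma$ rounds. Hence the final pair $(E,e_E)$ still has at most
$$\exp\{\varepsilon n/R+o(n)\} \tag{5.10}$$
possibilities.

For any test, $|g_A|\le\|e_A\|\,\|(\Sigma^{1/2}f)_A\|+\|\psi_A\|^2$, so $\sum_Ag_A^2\le C'N$. As no test now fails, every test satisfies
$$\sum_{A\text{ free}}|g_A|\le\gamma a^{-q}N+(\gamma N)^{1/2}(C'N)^{1/2}\le C'\gamma^{1/2}N. \tag{5.11}$$

*Step 4: nearly orthogonal blocks.* Sort the free clusters by decreasing $w(A)$. Cut them into blocks of $M=\lfloor\delta N\rfloor$ clusters, the last possibly shorter. There are at most $C'$ blocks. Let $x_i$ be the sum of the $\psi_A$ in block $i$, and let $w_i$ be the largest $w(A)$ in that block. Put $x_0=\Sigma^{1/2}e_E$ and $W'=\sum_{j\notin E}\|e_j\|^q$. Then $Ze=G\sum_{i\ge0}x_i$ and
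$$M\sum_{i\ge1}w_i\le MR+W'\le\varepsilon N+W'. \tag{5.12}$$
By (5.7) and (5.11),
$$|\langle x_i,x_j\rangle|\le C'\gamma^{1/2}N\quad(i\ne j),\qquad\|x_i\|^2\le Mw_i^{2/q}+C'\gamma^{1/2}N\quad(i\ge1).$$

We may assume $\|x_0\|\ge\varepsilon^{1/q}N^{1/2}$, since otherwise (5.6) is immediate. By (5.4), $\|Gx_i\|\le C'\|x_i\|$. So there is $\zeta>0$, independent of $\gamma$, such that discarding all blocks with $\|x_i\|<\zeta N^{1/2}$ changes $G\sum_ix_i$ by at most $\varepsilon^{1/q}N^{1/2}$. Discard them, and renumber the others as $1,\dots,I$ in the same order. The bound (5.12) remains true.

The vectors $N^{-1/2}x_0,\dots,N^{-1/2}x_I$ now have norms bounded above and away from zero, independently of $\gamma$. Their mutual inner products tend to zero uniformly as $\gamma\to0$. We fix $\gamma$ so small that they are linearly independent and that their Gram–Schmidt orthonormalization $v_0,\dots,v_I$ satisfies
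$$\sum_{i=0}^Ix_i=\sum_{i=0}^It_iv_i,\quad t_0\ge(1-\varepsilon)\|x_0\|,\quad0<t_i\le(1+\varepsilon)M^{1/2}w_i^{1/q}\ \ (i\ge1). \tag{5.13}$$

Each block has at most $\delta N$ roots. By (5.2), (5.10) and Step 2, the tuple $(v_0,\dots,v_i)$ belongs to a nonrandom family, depending on $R$ and $i$, of size at most
$$\exp\{(2\varepsilon/R+i\delta)n/2+o(n)\}. \tag{5.14}$$

*Step 5: the union bound.* For a fixed orthonormal tuple, let $\eta_j$ be the distance from $Gv_j$ to the set of unit vectors orthogonal to $Gv_0,\dots,Gv_{j-1}$. Given the latter vectors, $n\eta_j^2$ is distributed as
$$\chi_j^2+(\chi_{n-j}-\sqrt n)^2,$$
with independent terms. By Gaussian concentration, the conditional expectation of $\exp(\theta n\eta_j^2/2)$ is bounded for each fixed $0<\theta<1$. Hence, for fixed $i$ and $x$,
$$\Pr\Big(\sum_{j=0}^i\eta_j^2>x\Big)\le\exp\{-xn/2+o(n)\}.$$
There are boundedly many pairs $(R,i)$. By (5.14), w.h.p. every tuple arising in Step 4 satisfies
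$$\sum_{j=0}^i\eta_j^2\le3\varepsilon/R+i\delta,\qquad0\le i\le I. \tag{5.15}$$
Since $R\ge w_1\ge\dots\ge w_I\ge0$, summation by parts gives
$$\sum_{i=1}^Iw_i(\eta_i^2-\delta)\le3\varepsilon. \tag{5.16}$$

Let $r_i=\|G\sum_{j\le i}t_jv_j\|$. Replacing $Gv_i$ by the nearest unit vector orthogonal to its predecessors shows that
$$r_i\ge(r_{i-1}^2+t_i^2)^{1/2}-t_i\eta_i.$$
Apply Lemma 3 and sum over $i$. Using (5.13), (5.16), (5.12) and $W'\le N$, we obtain
$$r_0^q-r_I^q\le(1+\varepsilon)^2a_qN^{q/2}\Big(\delta\sum_{i=1}^Iw_i+3\varepsilon\Big)\le a_qN^{q/2-1}W'+C\varepsilon N^{q/2}.$$
By (5.15), $r_0\ge t_0(1-\eta_0)\ge(1-C\varepsilon^{1/2})\|x_0\|$. Also $\|x_0\|\le CN^{1/2}$ and $r_I^q\le\|Ze\|^q+\varepsilon N^{q/2}$. These bounds give (5.6). ∎

**Lemma 5.** *If $n\ge(1+\varepsilon_0)n_*$, then w.h.p. every $b\in\mathbb R^p$ satisfies $W(b)\le C(F+D)$, where*
$$F=N^{1-q/2}\|Z(b-\beta_0)\|^q,\qquad D=\{P(b)-P(\beta_0)\}_+.$$

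**Proof.** Let $e=b-\beta_0$ and $W=W(b)=W(e)$. We may assume $W>F$. Lemma 4 applies to $(N/W)^{1/q}e$ and gives $E\supset S$ with
$$U:=N^{1-q/2}\|\Sigma^{1/2}e_E\|^q\le F+a_qW'+\varepsilon'W,\qquad W'=\sum_{j\notin E}\|b_j\|^q.$$
Applying (2.1) to $b_E$ gives
$$W'\le P(b)-P(b_E)\le D+(s_*/N)^{1-q/2}U.$$
By (5.1), $a_q(s_*/N)^{1-q/2}\le(1+\varepsilon_0)^{q/2-1}<1$. Therefore $U\le C(F+D+\varepsilon'W)$, with $C$ independent of $\varepsilon'$.

Applying (2.1) to $b_S$ and using (A1) gives
$$W\le P(b)-P(b_S)\le D+s_*^{1-q/2}\|\Sigma^{1/2}e_S\|^q\le D+CU.$$
A sufficiently small $\varepsilon'$ completes the proof. ∎

### 5.3 Proof of Theorem 1

Let $\bar\xi=n^{-1/2}\xi$, and let $\Pi_A$ be the projection onto the column space of $Z_A$. Condition on $X$ and apply the chi-square bound with $x=2|B|\log m$. Since $d\le\log m$, a union bound shows that w.h.p.
$$\|(\Pi_{S\cup B}-\Pi_S)\bar\xi\|^2\le8\nu^2|B|\quad\text{for all }B\subset S^c. \tag{5.17}$$
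The same bound and Lemma 2 give $\max_{j\in S}\|\beta_j^o-\beta_{0j}\|\le C\nu=o(\beta_{\min})$ w.h.p.

Both $\|\Pi_S\bar\xi\|^2$ and $\|\beta^o-\beta_0\|^2$ are $O_p(\sigma^2k/n)$. By (A2) and (A3), $\sigma^2k/n=o(s_*\mu^2)$, so w.h.p. both are at most $N\mu^2$. We work on these events and those of Lemmas 2 and 5.

Let $b$ be any minimizer of $Q$. Put $e=b-\beta_0$, $W=W(b)$ and $B=\{j\notin S:b_j\ne0\}$. As in Chen et al. (2010), the second derivative of $Q$ along a rescaling of $b_j\ne0$ is nonnegative:
$$2\|Z_jb_j\|^2\ge\lambda\tau_jq(1-q)\|b_j\|^q.$$
Thus $\|b_j\|\ge c\mu$, and
$$\lambda W\ge c\mu^2|B|. \tag{5.18}$$

From $Q(b)\le Q(\beta_0)$, (5.17) and (5.18),
$$\tfrac12\|Ze\|^2+\lambda\{P(b)-P(\beta_0)\}\le2\|\Pi_{S\cup B}\bar\xi\|^2\le2N\mu^2+CC_0^{-2}\lambda W. \tag{5.19}$$
The right side bounds $\lambda D$. For large $C_0$, Lemma 5 therefore gives $\lambda W\le C(\lambda F+N\mu^2)$. By (2.1) and (5.5), $P(\beta_0)-P(b)\le C(F+W)$. Substituting both bounds in (5.19) yields
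$$\|Ze\|^2\le C(\lambda F+N\mu^2),\qquad\text{where }\lambda F=(N\mu^2)^{1-q/2}\|Ze\|^q.$$
Hence $\|Ze\|^2+\lambda W\le CN\mu^2$. By (5.5), the vector $f=b-\beta^o$ satisfies $\|f\|\le CN^{1/2}\mu$.

Now compare $b$ with $\beta^o$, whose scaled residual is $(I-\Pi_S)\bar\xi$. By (5.3) and (5.17),
$$0\ge Q(b)-Q(\beta^o)\ge\|Zf\|^2-C\nu|B|^{1/2}\|Zf\|+\lambda W-2\Lambda\|f\|.$$
With (5.18) and large $C_0$, this gives
$$\|Zf\|^2+\mu^2|B|\le C\Lambda\|f\|. \tag{5.20}$$
By Lemma 1 and (A3),
$$\Lambda\le Cs_*^{1/2}\mu\,(\mu/\beta_{\min})^{1-q}=o(s_*^{1/2}\mu).$$
So (5.20) implies $|B|=o(N)$. Lemma 2 now gives $\|Zf\|\ge c\|f\|$, and (5.20) becomes
$$\|b-\beta^o\|\le C\Lambda. \tag{5.21}$$
This proves the first bound in the theorem. The second follows because $\sigma(k/n)^{1/2}+\Lambda=o(s_*^{1/2}\mu)$. ∎

### 5.4 Proof of Theorem 2

**Proof of (i).** Let $\tilde\beta$ minimize $Q$ over vectors supported on $S$, chosen as a measurable function of $(X_S,\xi)$. The derivation of (5.20), with $B=\emptyset$, gives $\|\tilde\beta-\beta^o\|\le C\Lambda$. Hence w.h.p. $\|\tilde\beta_j\|\ge\|\beta_{0j}\|/2$ for all $j\in S$.

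The residual $r=n^{-1/2}Y-Z\tilde\beta$ satisfies $\|r\|\le2\sigma+C\Lambda$ w.h.p. Stationarity gives, for $j\in S$,
$$2Z_j^Tr=\lambda q\tau_j\|\tilde\beta_j\|^{q-2}\tilde\beta_j,\qquad\text{so that}\quad\|Z_j^Tr\|\le\Lambda_j. \tag{5.22}$$

For $j\notin S$ write $Z_j=Z_S\Sigma_{SS}^{-1}\Sigma_{Sj}+\tilde Z_j$. The matrix $\tilde Z_j$ is independent of $(X_S,\xi)$, and its rows are independent Gaussian vectors with covariance at most $I/n$. By the chi-square bound and (A4)(a), w.h.p.
$$\max_{j\notin S}\|Z_j^Tr\|\le\kappa+C\|r\|(n^{-1}\log m)^{1/2}\le C\nu+o(\mu). \tag{5.23}$$

For $x\ne0$ and every $h$,
$$\|x+h\|^q\ge\|x\|^q+q\|x\|^{q-2}x^Th-C\|x\|^{q-2}\|h\|^2.$$
This is Taylor's theorem when $\|h\|\le\|x\|/2$. Otherwise the right side is negative once $C\ge6$.

Let $b$ be any global minimizer, with $B$ as in Section 5.3, and put $h=b-\tilde\beta$. Apply the last inequality to each group in $S$. The linear terms cancel by (5.22), and $\lambda\beta_{\min}^{q-2}\to0$ by (A3). Since $|B|=o(N)$, Lemma 2, (5.18) and (5.23) give
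$$0\ge Q(b)-Q(\tilde\beta)\ge\{\rho_1/4-o(1)\}\|h\|^2-\{C\nu+o(\mu)\}|B|^{1/2}\|h\|+c\mu^2|B|.$$
For large $C_0$, the right side is a positive definite quadratic form in $\|h\|$ and $\mu|B|^{1/2}$. Thus $b=\tilde\beta$.

**Proof of (ii).** The first assertion follows from (5.21). With $\beta^o$ in place of $\hat\beta$, the statistic is exactly standard normal given $X$. By Lemma 2 its denominator is w.h.p. at least $c\sigma\|\alpha_n\|$. The replacement therefore changes it by $O_p(n^{1/2}\Lambda/\sigma)=o_p(1)$. ∎

### 5.5 Proofs of Theorem 3 and Corollary 1

We first show that the cost in Lemma 4 is attained. The next lemma is an $L_q$ quotient property (Wojtaszczyk, 2010; Saab and Yılmaz, 2010) with a sharp constant. Its proof combines a bound of the type of Gluskin (1989) with a damped form of matching pursuit (Mallat and Zhang, 1993).

**Lemma 6.** *Suppose that $N\asymp s_*$ and that $J=\{j:\tau_j=1\}$ has at least $cm$ members. Fix $\varepsilon'>0$. W.h.p., every $r\in\mathbb R^n$ can be written as $r=Zu$ with*
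$$P(u)\le(1+\varepsilon')\,a_q^{-1}N^{1-q/2}\|r\|^q.$$

**Proof.** For $j\in J$, let $z_j$ be $Z_j$ times a leading unit eigenvector of $\Sigma_{jj}$. Then $z_j\sim N_n(0,I/n)$. Fix a small $\varepsilon>0$. Since $\log m=o(n)$, w.h.p. $\|z_j\|^2\le1+\varepsilon$ for all $j\in J$.

Put $\theta=(1-\varepsilon)(2\ell)^{1/2}$ and, for unit vectors $r$, define
$$H(r)=\Big\{\sum_{j\in J}\big(n^{1/2}|z_j^Tr|-\theta\big)_+^2\Big\}^{1/2}.$$
For fixed $r$, this is a $\rho_2^{1/2}$-Lipschitz function of a standard Gaussian vector. As $m=s_*\exp(\ell)$,
$$\mathbb EH(r)^2\ge cm\Pr\{|N(0,1)|\ge\theta+1\}\ge s_*\exp(\varepsilon\ell).$$
Hence $H(r)^2\ge s_*\exp(\varepsilon\ell)/4$, except with probability $2\exp\{-cs_*\exp(\varepsilon\ell)\}$.

The unit sphere has an $\exp(-\ell/2)$-net of size $\exp\{O(n\ell)\}=\exp\{O(s_*\ell^2)\}$. So w.h.p. the lower bound holds on the whole net. By the singular value bound, $H$ is w.h.p. $Cm^{1/2}$-Lipschitz in $r$, and passing to the nearest net point changes it by at most $Cs_*^{1/2}$. Thus $H>0$ on the sphere, which implies
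$$\max_{j\in J}|z_j^Tr|\ge(1-\varepsilon)N^{-1/2}\|r\|\quad\text{for all }r\in\mathbb R^n.$$

Let $x=(2-2q)/(2-q)$, the maximizer in (2.2). Starting from $r_0=r$, choose the vector $z\in\{\pm z_j:j\in J\}$ with the largest $z^Tr_i$, and set $r_{i+1}=r_i-xN^{-1/2}\|r_i\|z$. Then
$$\|r_{i+1}\|^2\le(1-\phi/N)\|r_i\|^2,\qquad\phi=2x(1-\varepsilon)-x^2(1+\varepsilon)>0.$$
The steps sum to a vector $u$ with $Zu=r$. Since $P$ is subadditive,
$$P(u)\le\frac{x^qN^{-q/2}\|r\|^q}{1-(1-\phi/N)^{q/2}}\le\frac{2x^q}{q\phi}\,N^{1-q/2}\|r\|^q.$$
As $\varepsilon\to0$, the factor $2x^q/(q\phi)$ tends to $a_q^{-1}$. ∎

**Proof of Theorem 3.** It suffices to show that, w.h.p., each $b$ with $\|b-\beta_0\|<cs_*^{1/2}\beta_{\min}$ has a competitor $b'$ with $Xb'=Xb$ and $P(b')<P(b)$. This property is preserved when rows of $X$ are removed. By adding rows, we may therefore assume $n=\lfloor(1-\varepsilon_0)n_*\rfloor$.

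By Lemma 6 and (5.1), there is a constant $c_1\in(0,1)$ such that w.h.p. every $r$ equals $Zu$ with
$$P(u)\le(1-c_1)s_*^{1-q/2}\|r\|^q.$$
By (2.1), there is a nonrandom $h\ne0$ with
$$P(\beta_0)-P(\beta_0-h)\ge(1-c_1/2)\,s_*^{1-q/2}\|\Sigma^{1/2}h\|^q.$$
By (5.3) and Lemma 1, the left side is at most $Cs_*^{1/2}\beta_{\min}^{q-1}\|h\|$. Hence $\|h\|\ge c_2s_*^{1/2}\beta_{\min}$ for a constant $c_2>0$. Also $\|Zh\|=\{1+o_p(1)\}\|\Sigma^{1/2}h\|$.

Given $b$, choose $u$ as above for $r=Zh+Z(b_S-\beta_0)$, and set
$$b'=\beta_0-h+b_{S^c}+u.$$
Then $Zb'=Zb$. Subadditivity, (2.1) applied to $b_S$, and Lemma 2 give, w.h.p. and for all $b$,
$$P(b')-P(b)\le P(\beta_0-h)+P(u)-P(b_S)\le s_*^{1-q/2}\Big\{C\|b-\beta_0\|^q-\frac{c_1}4\|\Sigma^{1/2}h\|^q\Big\}.$$
This is negative when $\|b-\beta_0\|<cs_*^{1/2}\beta_{\min}$ and $c$ is small. ∎

**Proof of Corollary 1.** Let $n\ge(1+\varepsilon_0)n_*$. If $Xb=X\beta_0$ and $P(b)\le P(\beta_0)$, Lemma 5 gives $W(b)=0$, and (5.5) then gives $b=\beta_0$. For $n\le(1-\varepsilon_0)n_*$, take $b=\beta_0$ in the preceding proof. ∎
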